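# Asymptotic Model Selection for Naive Bayesian Networks Can Overestimate the Number of Hidden States Without Bound, Even at a Regular Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Rusakov and Geiger adjusted the BIC score of naive Bayesian networks with two hidden states so that it agrees with the marginal likelihood. We show that extending this adjustment to all naive Bayesian networks destroys consistency, by an unbounded margin. For every $K\ge30$ we construct a positive distribution on four features with exactly 29 hidden states. Its parameters are unique up to relabeling and interior, with nonsingular Fisher information. Yet, for prior densities bounded above and away from zero, the marginal likelihood almost surely comes to prefer $K$ states to every smaller number. The standard BIC score selects 29. The distributions are nongeneric, and the number of values of one feature grows with $K$. We prove that growing alphabets are necessary. If regularity is not required, four hidden states suffice for unbounded overestimation, and three do not.

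## 1 INTRODUCTION

A basic task in the analysis of categorical data is to decide how many unobserved classes are needed to explain the dependence among the features. In the Bayesian approach, the naive Bayesian models $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$, indexed by the number of hidden states, are compared through their marginal likelihoods

$$\mathbb I_k[N,Y]=\int_{\Omega_k}e^{N\sum_xY_x\ln\theta_x(\omega)}\mu_k(\omega)\,d\omega. \tag{1}$$

Here $Y$ is the table of relative frequencies in a sample of size $N$, $\theta(\omega)$ is the distribution with parameters $\omega$, and $\mu_k$ is the prior density.

The BIC score (Schwarz, 1978) approximates $\ln\mathbb I_k$ by the maximized log-likelihood minus $\frac d2\ln N$, where $d$ is the number of parameters. Rusakov and Geiger (2002, 2005), using the theory of Watanabe (2001), showed that this approximation fails at singular statistics. They found the correct formula for two hidden states and binary features, and proposed extending it to arbitrary naive Bayesian models as the basis of a selection criterion. Later work treats binary latent trees (Zwiernik, 2011), two ternary features (Lin, 2017), and matrix factorization and topic models (Aoyagi & Watanabe, 2005; Hayashi, 2021; Hayashi, Maeda & Esaki, 2026). Drton and Plummer (2017) built a practical score from the generic values of such penalties.

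One expects an exact score to select the smallest model that contains the true distribution. For mixtures this is known under identifiability assumptions that extend to the larger models (Nobile, 1994; Guha, Ho & Nguyen, 2021; Miller, 2022). Under related assumptions, surplus components become empty or merge (Rousseau & Mengersen, 2011). The familiar inconsistency results involve a nonparametric prior (Miller & Harrison, 2013) or a misspecified component family (Cai, Campbell & Broderick, 2021).

This paper shows that the expectation can fail with a correct model, uniform priors, and a true distribution that is an identifiable, regular point of the smallest model. The true number of states is the constant 29, while the selected number is as large as we please (Theorem 3). Hence any score that approximates $\ln\mathbb I_k$ to within $o(\ln N)$ for all naive Bayesian networks is inconsistent. We know of no earlier example of this kind. The theorem has no analogue for two features, because matrix factorizations of inner dimension at least two are never regular.

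We also locate the onset of the phenomenon. With at most two true states, no larger model gains more than a constant factor. With three, a larger model can win, but the overestimation is bounded. With four it is unbounded (Theorems 5 and 6).

Section 2 reduces Eq. 1 to volume estimates, and Section 3 applies them to a small example. Section 4 describes the models. Section 5 states the results, whose main proofs appear in the Appendix. Section 6 lists open questions.

## 2 ASYMPTOTIC APPROXIMATIONS

Let $\theta$ be a polynomial map from a $d$-dimensional compact convex polytope $\Omega$ to the distributions on $Q$ cells. Fix a positive distribution $Y$, and define

$$V(\varepsilon)=\mu\{\omega:|\theta(\omega)-Y|\le\varepsilon\},\qquad f_Z=\sum_xZ_x\ln Z_x .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $\varepsilon$ or $N$. The following link between prior mass and marginal likelihood is standard (see Watanabe, 2009).

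**Lemma 1** *Suppose that $V(\varepsilon)\lesssim\varepsilon^a\ln^b(1/\varepsilon)$ as $\varepsilon\to0$, where $a,b\ge0$. For any statistics $Z=Z_N\to Y$,*

$$\ln\mathbb I[N,Z]\le Nf_Z-\frac a2\ln N+b\ln\ln N+O(1+N|Z-Y|^2). \tag{2}$$

*The same statement holds with both inequalities reversed.*

*Proof.* We have $e^{-Nf_Z}\mathbb I=\int e^{-N\,\mathrm{KL}(Z\|\theta)}\mu\,d\omega$. Pinsker's inequality gives $\mathrm{KL}(Z\|\theta)\ge\frac14|\theta-Y|^2-\frac12|Z-Y|^2$. The upper bound follows from

$$\int e^{-N|\theta-Y|^2/4}\mu\,d\omega=\int_0^\infty V(2\sqrt{s/N})\,e^{-s}ds .$$

For the lower bound, integrate only over $|\theta-Y|\le N^{-1/2}$. On this set $\mathrm{KL}(Z\|\theta)\le\sum_x(Z_x-\theta_x)^2/\theta_x\lesssim N^{-1}+|Z-Y|^2$. ∎

For independent samples from $Y$, the error term in Eq. 2 is almost surely $O(\ln\ln N)$, by the law of the iterated logarithm. If $Y\notin\theta(\Omega)$, then $e^{-Nf_Z}\mathbb I$ is exponentially small.

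We call a point of $\theta^{-1}(Y)$ a *representation* of $Y$. When $\mu$ is bounded above and away from zero, prior mass is comparable to volume, and four elementary rules apply.

**V1.** By compactness, an upper bound on $V$ need only be proved in a neighborhood of each representation.

**V2.** If the differential of $\theta$ at a representation maps onto the tables with sum zero, the local volume is $\lesssim\varepsilon^{Q-1}$. At an interior point it is then $\asymp\varepsilon^{Q-1}$. If the differential is injective, the local volume is $\asymp\varepsilon^d$.

**V3.** If a matrix $A$ has singular values $\sigma_i$, the set $\{c\in[0,1]^k:|Ac-y|\le\varepsilon\}$ has volume $\lesssim\prod_i\min(1,\varepsilon/\sigma_i)$.

**V4.** If a representation exists, then $V(\varepsilon)\gtrsim\varepsilon^d$.

## 3 APPLICATION TO THREE BINARY FEATURES

We first show that one more hidden state than Rusakov and Geiger allow already lets a larger model win. Consider

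$$Y_x=\tfrac18\left(1+\tfrac14x_1x_2(1+x_3)\right),\qquad x\in\{-1,1\}^3 .$$

In a model with three states, let $a_j,b_j,c_j\in[-1,1]$ be the means of the features in state $j$. Let $\langle\cdot\rangle$ denote the weighted average over states. The equation $\theta=Y$ reads

$$\langle a\rangle=\langle b\rangle=\langle c\rangle=\langle ac\rangle=\langle bc\rangle=0,\qquad\langle ab\rangle=\langle abc\rangle=\tfrac14 .$$

One solution has weights $(\frac12,\frac14,\frac14)$, $c=(-1,1,1)$ and $a=b=(0,1,-1)/\sqrt2$.

In any solution, $a,b,c$ are nonzero centered functions and $c$ is orthogonal to $a$ and $b$. Thus all three weights are positive, and $b=\kappa a$ with $\kappa>0$. Since $\langle ab(1-c)\rangle=0$, every state has $a_j=0$ or $c_j=1$. At least two of the $a_j$ are nonzero. After relabeling,

$$c_2=c_3=1,\quad c_1<1,\quad a_1=b_1=0,\quad a_2b_2>0,\quad a_3b_3>0,\quad a_2\ne a_3 .$$

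Now let $|\theta-Y|\le\varepsilon$ near such a solution, and put $e=(1-c_2)+(1-c_3)$. The averages $\langle a(1-c)\rangle$ and $\langle b(1-c)\rangle$ are $O(\varepsilon)$, so $a_1,b_1=O(e+\varepsilon)$. Then $\langle ab(1-c)\rangle=O(\varepsilon)$ gives $e\lesssim\varepsilon+(e+\varepsilon)^2$, and hence $e\lesssim\varepsilon$.

This confines $a_1,b_1,c_2,c_3$ to intervals of length $O(\varepsilon)$. Given the other parameters, the conditions on $\langle c\rangle,\langle a\rangle,\langle b\rangle,\langle ab\rangle$ do the same for $c_1,a_3,b_2,b_3$. So $V\lesssim\varepsilon^8$ with three states. With four states, $V\gtrsim\varepsilon^7$ by Lemma 2 below. Under uniform priors, therefore,

$$\mathbb I_4[N,Y]\,/\,\mathbb I_3[N,Y]\gtrsim\sqrt N .$$

This example depends on the boundary of the parameter space. Our main construction does not.

## 4 NAIVE BAYESIAN MODELS

Let feature $X_i$ have $m_i\ge2$ values, for $i=1,\dots,n$. The model $\mathcal M_k$ consists of the distributions

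$$\theta_x=\sum_{j=1}^kt_j\prod_{i=1}^na_{jix_i},$$

where $t$ and all $a_{ji}$ are probability vectors. Put $Q=\prod_im_i$ and $D=\sum_i(m_i-1)$. The parameter space $\Omega_k$ has dimension $d_k=k(D+1)-1$, and we write $V_k$ for the corresponding prior mass.

The *rank* of $Y$ is the least $k$ with $Y\in\mathcal M_k$, that is, its nonnegative tensor rank. The *classes* of a representation are its states of positive weight. We call $Y$ a *regular point* of $\mathcal M_r$ if its representation in $\Omega_r$ is unique up to relabeling, is interior, and has an injective differential. The last condition says that the Fisher information is nonsingular.

We single out the last feature, and write $M=m_n$ and $P=Q/M$. The *profile* $p_j$ of state $j$ is its product distribution on the first $n-1$ features. As a $P\times M$ matrix,

$$\theta=AC=\sum_jp_j\otimes\gamma_j, \tag{3}$$

where $A$ has columns $t_jp_j$, $C$ has rows $a_{jn}$, and $\gamma_j=t_ja_{jn}$. The columns of $Y$ are its *slices*.

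**Lemma 2** *Let $Y$ be positive, and let the prior be bounded above and away from zero.*

1. *If $\operatorname{rank}A\ge\rho$ at every representation in $\Omega_k$, then $V_k\lesssim\varepsilon^{\rho(M-1)}$.*
2. *If $\operatorname{rank}A=\rho$ at some interior representation, then $V_k\gtrsim\varepsilon^{\rho(M-1)+d'}$, where $d'=d_k-k(M-1)$ does not depend on $M$.*
3. *If $\operatorname{rank}A=P$ at a representation, the differential there is onto. For every $k\ge P$ we have $V_k\gtrsim\varepsilon^{Q-1}$.*

*Proof.* For the first claim, fix $A$ and apply V3 to the $M-1$ free columns of $C$.

For the second, let $(A^\circ,C^\circ)$ be the representation. Move the $d'$ parameters of $A$ by a small multiple of $\varepsilon$. Move each free column of $C$ by a small constant along $\ker A^\circ$, and by a small multiple of $\varepsilon$ in the $\rho$ complementary directions. All these points satisfy $|\theta-Y|\le\varepsilon$.

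For the third, varying the $\gamma_j$ in Eq. 3 gives surjectivity. Now take $P$ positive profiles close to the $P$ point masses. Every slice is a positive combination of them, which gives an interior representation with $\operatorname{rank}A=P$. Split a class if $k>P$, and apply V2. ∎

Thus the cost of a value of the last feature is governed by the dimension of the span of the profiles, and not by their number. For matrices, it is known that restricting this span can increase the number of terms needed. This is the restricted nonnegative rank of Gillis and Glineur (2012), and our constructions start from that idea.

## 5 MAIN RESULT

We use the three assumptions of Rusakov and Geiger.

**A1** Each prior density $\mu_k$ is bounded above and away from zero.

**A2** All entries of $Y$ are positive.

**A3** The statistics equal $Y$ for all large $N$.

**Theorem 3** *For every integer $K\ge30$ and every $\beta>0$ there is a distribution $Y$ on four features, satisfying A2, with the following properties under A1 and A3.*

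1. *$Y$ has rank 29 and is a regular point of $\mathcal M_{29}$. In particular,*
$$\ln\mathbb I_{29}[N,Y]=Nf_Y-\frac{d_{29}}2\ln N+O(1).$$
2. *For every $k<K$ and all large $N$,*
$$\mathbb I_K[N,Y]\ge N^\beta\,\mathbb I_k[N,Y].$$

*The numbers of values of the first three features do not depend on $K$ or $\beta$.*

The conclusion survives random sampling, and a different choice of Dirichlet hyperparameters does not restore consistency.

**Corollary 4** *Draw the data independently from the distribution of Theorem 3. Use any prior on the number of states that gives $K$ positive probability. Almost surely, as $N\to\infty$:*

1. *Under A1, the posterior probability of having fewer than $K$ states tends to zero.*
2. *If the $\mu_k$ are only assumed continuous and positive in the interior of $\Omega_k$, the posterior probability of $\mathcal M_{29}$ still tends to zero.*
3. *The standard BIC score eventually selects $\mathcal M_{29}$.*

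*Proof.* Theorem 3 is proved through volume bounds, so Lemma 1 gives the first claim. The upper bound on $V_{29}$ and the lower bound on $V_K$ use only neighborhoods of interior points, which gives the second. For the third, the maximized log-likelihoods of all models with $k\ge29$ lie within $N\,\mathrm{KL}(Z\|Y)=O(\ln\ln N)$ of $Nf_Z$. Those with $k<29$ fall short by an amount of order $N$. ∎

The advantage of $\mathcal M_K$ comes from a second, distant representation of $Y$. It has $K$ distinct classes whose profiles span only 28 dimensions. The distributions we construct lie in a null set of $\mathcal M_{29}$, because two of the 29 classes give the last feature the same distribution. There is therefore no conflict with statements about generic parameters.

Without regularity, four states suffice and the marginal likelihood has a closed form. Fix integers $M>K\ge5$, and let $\xi_i=i/(K+1)$ and $\eta=1/(9(K+1)^2)$. Draw $X_3=z$ uniformly from $\{1,\dots,M\}$. Then draw $i\in\{1,\dots,K\}$ with probability

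$$\pi_{iz}=(1-\eta)\mathbf 1[i=z]+\eta/K\quad(z\le K),\qquad\pi_{iz}=1/K\quad(z>K).$$

Finally, let $X_1,X_2$ be independent Bernoulli variables with mean $\xi_i$.

**Theorem 5** *The resulting $2\times2\times M$ table $Y$ is positive and has rank 4. Under A1 and A3,*

$$\ln\mathbb I_k[N,Y]-Nf_Y=\begin{cases}-\frac{3M+k-1}2\ln N+(k-K)\ln\ln N+O(1),&K\le k<M,\\[3pt]-\frac{4M-1}2\ln N+O(1),&4\le k<K\text{ or }k>M,\\[3pt]-\frac{4M-1}2\ln N+O(\ln\ln N),&k=M.\end{cases} \tag{4}$$

Here $\mathcal M_K$ beats each other model by a power of $N$. Eq. 4 also shows that the coefficient of $\ln\ln N$, which is at most 2 in the formulas of Rusakov and Geiger, takes every nonnegative integer value.

The last theorem shows that the main ingredients of these examples are necessary.

**Theorem 6** *Assume A1–A3, and let $Y$ have rank $r$, on any number of features.*

1. *If $r\le2$, then $\mathbb I_k=O(\mathbb I_r)$ for every $k$.*
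2. *If every feature has at most $m$ values, then $\mathbb I_k=O(\max_{l\le K_0}\mathbb I_l)$ for every $k$, where $K_0$ depends only on $r$ and $m$.*
3. *If $r=3$, or if the real tensor rank of $Y$ equals $r$, the same holds with $K_0$ depending only on $r$.*

By Section 3, the first claim cannot be extended to $r=3$. By Theorem 5, the third cannot be extended to all tables of rank 4.

## 6 FUTURE WORK

Three questions remain open.

1. Find the least rank at which regular points allow unbounded overestimation. Our results place it between 4 and 29.
2. Determine the growth of $K_0$ with $r$ for binary features.
3. Decide whether any overestimation can occur at a regular point when all features are binary.

# APPENDIX: PROOFS

## CONSTRUCTION FOR THEOREM 3

We find 29 profiles that are isolated among the product distributions in their span, although that span also contains a curve of product distributions. We first allow zero entries and remove them at the end.

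**The features.** Let $B_1=\{1,2,3\}$, $B_2=\{4,5,6\}$, $B_3=\{7,8,9,10\}$, and $(\zeta_1,\zeta_2,\zeta_3)=(0,3,4)$. There are $7+7+15=29$ nonempty sets $S$ contained in a single block. For $S\subseteq B_a$, put $u_S=(\zeta_a,\mathbf 1_S)\in\mathbb R\times\mathbb R^{10}$. Write points of this space as $u=(y,x)$, and define the full-dimensional polytope

$$\Pi=\operatorname{conv}\big(\{u_S\}\cup([1,2]\times\{0\})\big).$$

The values of $X_1$ and of $X_2$ are the facets of $\Pi$. Scale the nonnegative affine functions defining the facets so that they sum to 1. Evaluating them embeds $\mathbb R^{11}$ affinely in $\mathbb R^{m_1}$. Let $W$ be the linear span of the image. The probability vectors in $W$ are exactly the images of points of $\Pi$. Define $X_3$ and $W'$ in the same way from the cube $[0,1]^{B_3}$.

Let $E=W\otimes W\otimes W'$, and let $[u,u',w]\in E$ be the product of the images of $u$, $u'$ and $w$. The product distributions in $E$ are those with $u,u'\in\Pi$ and $w$ in the cube. Linear functionals on $E$ correspond to functions of $(u,u',w)$ that are affine in each of the three arguments.

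**The profiles.** Define

$$p_S=[u_S,u_S,\mathbf 1_{S\cap B_3}],\qquad c(y,y')=[(y,0),(y',0),0],\qquad c(y)=c(y,y).$$

For $S\subseteq B_a$, the tensor $p_S$ is a polynomial in $\mathbf 1_S$ of degree less than $|B_a|$. Its alternating sum over all subsets vanishes, so

$$c(\zeta_a)=\sum_{\emptyset\ne S\subseteq B_a}(-1)^{|S|+1}p_S. \tag{5}$$

The $p_S$ are linearly independent. Indeed, suppose $\sum\alpha_Sp_S=0$. For each nonempty proper subset $T$ of a block, some functional takes the value $\mathbf 1[T\subseteq S]$ on $p_S$. Hence $\sum_{S\supseteq T}\alpha_S=0$. These triangular equations make $\alpha$ proportional, within each block, to the signs in Eq. 5. The three tensors $c(\zeta_a)$ are independent, so $\alpha=0$.

Let $L$ be the 29-dimensional span of the $p_S$. Call $p^*=p_{\{7,8\}}$ and $p^{**}=p_{\{9,10\}}$ *special*, and let $\mathcal F$ be the set of the other 27 profiles. Let $U\subset L$ be the hyperplane on which the coefficients of $p^*$ and $p^{**}$ agree.

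Quadratic interpolation gives $c(y)=\sum_a\ell_a(y)c(\zeta_a)$, where

$$\ell_1=\frac{(y-3)(y-4)}{12},\qquad\ell_2=\frac{y(4-y)}3,\qquad\ell_3=\frac{y(y-3)}4 .$$

By Eq. 5, $c(y)\in U$. For $y\in[1,2]$, all its coefficients in the basis $\{p_S\}$ have absolute value less than 2. Those of $p_{\{1\}},p_{\{4\}},p^*,p^{**}$ are positive. Therefore

$$s(y)=c(y)+2\sum_{p\in\mathcal F\setminus\{p_{\{1\}},\,p_{\{4\}}\}}p$$

has 29 positive coefficients. In particular, $s(y)\notin\operatorname{span}\mathcal F$.

**The table.** Choose $1=y_1<\dots<y_{K-27}\le2$. Let $Y^0$ be the distribution whose $K$ slices are, up to a common normalization, the 27 elements of $\mathcal F$ and the tensors $s(y_i)$. The slices span $U$.

The table $Y^0$ has a representation $\omega^0$ with the 29 profiles $p_S$. It has another with the $K$ profiles $\mathcal F\cup\{c(y_i)\}$, for which $\operatorname{rank}A=28$.

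**Separating functionals.** Put $e=c(1,2)-c(2,1)$. Tensors in $L$ are symmetric in their first two factors, so $e\notin L$. Every $c(y,y')$ lies in $L\oplus\mathbb Re$. For a quadratic polynomial $\phi$, define a functional $g_\phi$ on this space by

$$g_\phi(p_{\{1\}})=\phi(0),\qquad g_\phi(p_{\{4\}})=\phi(3),\qquad g_\phi(p^*)=-\phi(4),$$

with value zero on $e$ and on the other $p_S$. Eq. 5 gives $g_\phi(c(\zeta_a))=\phi(\zeta_a)$, and hence

$$g_\phi(s(y))=g_\phi(c(y))=\phi(y). \tag{6}$$

Moreover, $g_\phi(c(y,y'))$ is the unique symmetric function, affine in each variable, that equals $\phi$ on the diagonal.

## PROOF OF THEOREM 3

**Lemma 7** *Consider a representation of $Y^0$ in which every class has its profile in $E$. Each such profile is some $p_S$, or $c(y,y')$ with $y,y'\in[1,2]$, and every element of $\mathcal F$ occurs. The only product distributions in $U$ are the elements of $\mathcal F$ and the $c(y)$ with $y\in[1,2]$.*

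*Proof.* We use a standard device of binary quadratic programming (compare Burer, 2009). Consider the functions $x_i(1-x_i')$ and $x_i'(1-x_i)$, together with $x_i(1-w_i)$ and $w_i(1-x_i)$ for $i\in B_3$. They are nonnegative on the product distributions in $E$, and they vanish on $L$. So they vanish on the profile of every class, and on every product distribution in $L$.

Their vanishing forces $x=x'\in\{0,1\}^{10}$ and $w=x_{B_3}$. A point of $\Pi$ with a binary vector $x$ is either some $u_S$ or a point of $[1,2]\times\{0\}$. This proves both classifications, since $c(y,y')\in L$ only when $y=y'$.

The three factors of an element of $\mathcal F$ are vertices of their polytopes. So that element is not a mixture of other product distributions in $E$. Being a slice, it must occur as a profile. ∎

**Lemma 8** *A representation of $Y^0$ with $\operatorname{rank}A\le28$ has at least $K$ classes.*

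*Proof.* The slices span $U$, so the profiles of all classes lie in $U$ and Lemma 7 applies. Take $\phi(y)=(y-y_i)^2$. By Eq. 6, $g_\phi$ is nonnegative on all these profiles and vanishes on $s(y_i)$. Since $s(y_i)\notin\operatorname{span}\mathcal F$, some profile equals $c(y_i)$. Together with $\mathcal F$, this gives $K$ profiles. ∎

**Lemma 9** *Every representation of $Y^0$ with at most 29 classes has exactly the profiles $p_S$.*

*Proof.* By Lemma 8, the span $L'$ of the profiles strictly contains $U$. So there are 29 independent profiles, and $\dim L'/U=1$. Call a profile *outer* if it is not in $U$. There are at least two, because a lone outer profile would have coefficient zero in every slice.

Suppose some outer profile is not in $E$. One of its factors then lies outside the corresponding space $W$ or $W'$. Take the quotient by that space in that factor. This kills $U$, so all outer profiles have nonzero proportional images. They therefore share their other two factors.

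Their joint contribution to any slice is then a nonnegative product tensor in $U$ with these two factors. By Lemma 7, two factors determine a product distribution in $U$. So a single profile in $U$ can replace all the outer ones, contradicting Lemma 8.

Hence all profiles lie in $E$. By Lemma 7 they consist of $\mathcal F$ and two outer profiles. If one of these is special, then $L'=L$ and the other is special too, as required.

Otherwise both have the form $c(y,y')$ with $y\ne y'$. Take $\phi(y)=y(y-1)$. Then $g_\phi\ge0$ on $\mathcal F$, and on both outer profiles

$$g_\phi(c(y,y'))=\tfrac12\big(y(y'-1)+y'(y-1)\big)>0 .$$

But $g_\phi(s(1))=0$, which forces $s(1)\in\operatorname{span}\mathcal F$. This is a contradiction. ∎

Independent profiles determine the vectors $\gamma_j$ in Eq. 3. So $\omega^0$ is the only representation in $\Omega_{29}$, up to relabeling.

**Lemma 10** *The differential of $\theta$ at $\omega^0$ is injective.*

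*Proof.* The weights are positive, so we may use the $\gamma_j$ as coordinates. A tangent vector in the kernel satisfies

$$\sum_p\dot p\otimes\gamma_p+\sum_pp\otimes\dot\gamma_p=0,$$

where $\dot p$ comes from perturbations, each with sum zero, of the three factors of $p$. We have $\gamma_{p^*}=\gamma_{p^{**}}$. This vector and the $\gamma_p$, $p\in\mathcal F$, are independent, because the slices span $U$. Reducing modulo $L$ gives

$$\dot p\in L\quad(p\in\mathcal F),\qquad\dot p^*+\dot p^{**}\in L. \tag{7}$$

Take the quotient by $W$ or $W'$ in one factor of Eq. 7. The products of the remaining factors of $p^*$ and of $p^{**}$ are independent. Hence every factor perturbation lies in $W$ or $W'$, and each $\dot p$ is given by a tangent vector $(\dot u,\dot u',\dot w)$.

The following functions vanish on every $p_S$, and so define functionals vanishing on $L$:

$$x_i-x_i',\quad x_i(1-x_i'),\quad y-y',\quad(y-\zeta_a)x_i'\ \ (i\in B_a),\quad w_i-x_i\ \ (i\in B_3). \tag{8}$$

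Their differentials at any $p_S$ have no common nonzero null vector. The first two families give $\dot x=\dot x'$ and $(1-2x_i)\dot x_i=0$. The fourth, with $i\in S$, gives $\dot y=0$. The others give $\dot y'=0$ and $\dot w=0$. By Eq. 7, the factors of every $p\in\mathcal F$ are unperturbed.

Each function in Eq. 8 omits one of the three arguments. Multiply it by the coordinate with index 7 of the omitted argument, namely $w_7$ or $x'_7$. The product is still a functional vanishing on $L$. Its differential is unchanged at $p^*$ and is zero at $p^{**}$. So the factors of $p^*$ are unperturbed. Index 9 gives the same for $p^{**}$.

Finally, $\dot\gamma_p=0$ for all $p$, since the profiles are independent. ∎

**Removing zeros.** Replace each of the four features, independently and with probability $\delta\in(0,1)$, by a uniformly random value. This invertible linear map sends $Y^0$ to a positive table $Y^\delta$. It sends $\omega^0$ to an interior point $\omega^\delta$ with injective differential. It sends the representation with $K$ classes to an interior one with $\operatorname{rank}A=28$.

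For small $\delta$, the point $\omega^\delta$ is the only representation of $Y^\delta$ in $\Omega_{29}$, up to relabeling. Otherwise, by compactness and Lemma 9, a sequence of other representations would converge to $\omega^0$ after relabeling. This is impossible, because Lemma 10 makes $\theta$ injective near $\omega^0$. In particular, $Y^\delta$ has rank 29.

The set $\theta(\{\omega\in\Omega_{K-1}:\operatorname{rank}A\le28\})$ is compact, and by Lemma 8 it does not contain $Y^0$. Fix $\delta$ so small that it does not contain $Y^\delta$ either.

**Splitting the last feature.** Obtain $Y$ by splitting each value of $X_4$ into $R$ equally likely values, so that $M=KR$. Merging these values again turns a representation of $Y$ into one of $Y^\delta$ with the same matrix $A$. It also maps the kernel of the differential into the corresponding kernel for $Y^\delta$.

So with 29 states the profiles are still determined, both globally and to first order. Their independence determines the remaining parameters. Thus $Y$ has rank 29 and is a regular point of $\mathcal M_{29}$. Rule V2 and Lemma 1 complete the first claim.

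Every representation of $Y$ with $k<K$ states has $\operatorname{rank}A\ge29$. There is an interior one with $K$ states and $\operatorname{rank}A=28$. Lemma 2 gives

$$V_k\lesssim\varepsilon^{29(M-1)}\quad(k<K),\qquad V_K\gtrsim\varepsilon^{28(M-1)+d'},$$

where $d'$ does not depend on $R$. Choose $R$ with $M-1-d'>2\beta$, and apply Lemma 1. ∎

## PROOF OF THEOREM 5

Write the means of $X_1$ and $X_2$ in state $j$ as $s_j+h_j$ and $s_j-h_j$. After a fixed invertible change of rows, column $j$ of $A$ is

$$t_j\,(1,\ s_j,\ s_j^2-h_j^2,\ h_j)^T .$$

Let $A'$ consist of the first three rows, and let $v=(t_jh_j)_j$ be the last. In these coordinates the last row of $Y$ is zero, and the first three rows form a matrix $Y'$ of rank 3.

**Representations with $v\ne0$.** Since $A'C=Y'$ and $vC=0$, the matrix $A$ has rank 4. By Lemma 2 and V2, the local volume is $\lesssim\varepsilon^{4M-1}$.

**Representations with $v=0$.** Every class has $h_j=0$. For $z\le K$,

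$$\sum_j\Pr(j\mid z)(s_j-\xi_z)^2=\mathbb E[(X_1-\xi_z)(X_2-\xi_z)\mid X_3=z]\le\eta .$$

So some class has $|s_j-\xi_z|\le\sqrt\eta$. These $K$ intervals are disjoint. Hence there are $K$ classes with distinct $s_j$, which we label $1,\dots,K$. The two cases show that $Y$ has rank at least 4, and Lemma 2 shows that the rank is exactly 4.

Work near a representation with $v=0$, and suppose $|\theta-Y|\le\varepsilon$. The third singular value of $A$ is bounded below. For a unit vector $(\alpha,\alpha_0)\in\mathbb R^3\times\mathbb R$, put $\psi=\alpha A'+\alpha_0v$. Then $\psi C=\alpha Y'+O(\varepsilon)$, so $|\alpha|\lesssim|\psi|+\varepsilon$. It follows that $|\alpha_0v|\lesssim|\psi|+\varepsilon$. Since $|\alpha|+|\alpha_0|\ge1$, we conclude that $|v|\lesssim\sigma_4(A)+\varepsilon$. By V3, each free column of $C$ ranges over a set of volume $\lesssim\varepsilon^4/(\varepsilon+|v|)$.

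The row sums of $A$ must be within $O(\varepsilon)$ of those of $Y$. The second and third confine $(s_1,s_2)$ to a set of area $\lesssim\varepsilon^2$, since their Jacobian is $2t_1t_2(s_2-s_1)$. The fourth confines $h_1$ to an interval of length $O(\varepsilon)$.

If also $|v|\le\rho\le1$, then $h_2,\dots,h_K$ lie in intervals of length $O(\rho)$. Each pair $(t_j,h_j)$ with $j>K$ lies in a set of area $O(\rho\ln(2/\rho))$. Summing over $\rho=\varepsilon,2\varepsilon,4\varepsilon,\ldots\le1$ bounds the local volume by a constant times

$$\varepsilon^{4M-1}\sum_\rho\rho^{\,k-M}\ln^{k-K}(2/\rho).$$

For $k<M$ this is $\lesssim\varepsilon^{3M+k-1}\ln^{k-K}(1/\varepsilon)$. For $k>M$ it is $\lesssim\varepsilon^{4M-1}$. For $k=M$ it is at most $\varepsilon^{4M-1}$ times a power of $\ln(1/\varepsilon)$.

**Lower bounds.** Lemma 2 gives $V_k\gtrsim\varepsilon^{4M-1}$ for all $k\ge4$.

For $k\ge K$, start from the interior representation that defines $Y$. Add $k-K$ states of small weight, with interior parameters and $h_j$ near zero. Fix all parameters other than $\gamma_1,\gamma_2,\gamma_3$ in a small neighborhood. The equation $A'C=Y'$ is an invertible linear system in these three vectors, and its solution is positive. Their total mass is prescribed, so the equation holds to within $\varepsilon/2$ on a set of volume $\gtrsim\varepsilon^{3M-1}$.

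For a small constant $\kappa$, we have $|vC|\le\varepsilon/2$ whenever $|h_j|\le\kappa\varepsilon$ for $j\le K$ and $|t_jh_j|\le\kappa\varepsilon$ for $j>K$. These conditions contribute a factor $\gtrsim\varepsilon^k\ln^{k-K}(1/\varepsilon)$. Lemma 1 now gives Eq. 4. ∎

## PROOF OF THEOREM 6

A *coarsening* keeps some values of each feature and merges the rest into one value. A feature reduced to one value is deleted. We mark quantities of the coarsened table by a prime.

A coarsening is *adapted* to a representation if the following holds for every feature $i$ that is not left intact: the coarsened class distributions, with feature $i$ deleted, span at least $r$ dimensions. Any refinement of an adapted coarsening is adapted.

**Lemma 11** *Near a representation with an adapted coarsening, the local volume is $\lesssim\varepsilon^{r(D-D')}V_k'(O(\varepsilon))$.*

*Proof.* As coordinates, omit one value from each merged group. The weights and the probabilities of the kept values are the parameters of the coarsened model. Fix them.

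There remain $D-D'$ vectors $(a_{jix})_j$. The joint probability of $X_i=x$ and the other coarsened features is linear in such a vector. Its matrix depends only on the fixed parameters, and locally has $r$ singular values bounded below. Apply V3 to each vector. ∎

**Lemma 12** *For each table format there is $k_0$ such that $V_k\lesssim\varepsilon^{Q-1}$ for all $k\ge k_0$ and all $Y$.*

*Proof.* We may use the uniform prior. Form $g$ disjoint groups of $Q$ states. Let $\Delta_l$ be the determinant of the product distributions in group $l$. Condition on all product distributions and on the weights outside one group. The remaining weights map affinely to $\theta$, with Jacobian $|\Delta_l|$. Hence

$$V_k\lesssim\varepsilon^{Q-1}\,\mathbb E\big[1/\max_l|\Delta_l|\big].$$

The $\Delta_l$ are independent copies of a nonzero polynomial. The usual sublevel estimate gives $\Pr(|\Delta_l|\le u)\lesssim u^\tau$ for some $\tau>0$. The expectation is finite once $g\tau>1$. ∎

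**The first claim.** If $r=1$, deleting all features is adapted. So $V_k\lesssim\varepsilon^D\lesssim V_1$.

If $r=2$, the two classes differ in at least two features. Choose three such features if possible, and two otherwise. In each, keep one value whose probability differs between the classes. Delete all other features. The kept indicators are pairwise correlated. Their probabilities therefore vary among the classes of every representation, and the coarsening is adapted to all representations.

At any representation of $Y'$, the image of the differential contains every table of sum zero in the span of the tensors obtained by applying a linear map to one factor of $Y'$. In suitable bases, $Y'$ is $e_0\otimes e_0+e_1\otimes e_1$ or $e_0^{\otimes3}+e_1^{\otimes3}$, so that span is the whole space. Thus $V_k'\lesssim\varepsilon^3$ or $\varepsilon^7$. Lemma 11 gives $V_k\lesssim\varepsilon^{2D-1}$ or $\varepsilon^{2D+1}$, respectively.

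With three features, V4 gives $V_2\gtrsim\varepsilon^{2D+1}$. With two, $Y$ is a positive matrix of rank 2 times a product distribution. The normalized columns of this matrix lie in a segment of positive vectors. Extending either end of the segment slightly gives a two-dimensional family of interior representations. So $V_2\gtrsim\varepsilon^{2D-1}$, and Lemma 1 proves the claim.

**The second and third claims.** For a representation, let $\rho_i$ be the dimension spanned by the class distributions with feature $i$ deleted. The real tensor rank of $Y$ is at most $\rho_i$. If $\rho_i\le2$, the cone of these distributions is generated by $\rho_i$ of them, so also $r\le\rho_i$. Both claims therefore reduce to the following hypothesis, with $m=1$ for the third:

*In every representation, $\rho_i\ge r$ for every feature with more than $m$ values.*

We need one observation. If a family of product distributions spans at least $r$ dimensions, it still does so after a coarsening that retains at most $r-1$ features and keeps at most $r^2$ values.

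To see this, regard the marginal cell probabilities on a set of features as functions of the class, and take their linear span. If no further feature enlarges this span, it is closed under multiplication by the parameters of all remaining features. It then equals the span for all features. So adding features greedily reaches dimension $r$ within $r-1$ steps. Now keep the values that occur in $r$ cells with a nonzero minor.

Fix a representation. Its class distributions span at least $r$ dimensions, by Carathéodory's theorem. Apply the observation to them. For each retained feature $i$, leave it intact if $m_i\le m$. Otherwise apply the observation again, to the features other than $i$. Keeping all the values chosen gives an adapted coarsening with $D'\le B=r^3+rm$.

Choose $T=T(r,m)$ with $T>B$, $T\ge r^2+r$ and $2^{T-1}\ge rT$. Order the features so that $m_n$ is largest. We consider three cases.

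**C1.** $n\ge T$. Refine the coarsening to retain exactly $T$ features, each with at most $T$ values. If $m'$ is the largest retained size, then $Q'\ge2^{T-1}m'\ge r(D'+1)$.

**C2.** $n<T$, $m_n>T$ and $P>r$. Refine so that feature $i$ has $\min(m_i,T)$ values. Then $P'>r$ and $D'+1\le P'+T-1$. Hence
$$Q'-r(D'+1)\ge(P'-r)(T-r)-r^2+r\ge0 .$$

In both cases the coarsened format belongs to a finite list that depends only on $r$ and $m$. For $k\ge K_0(r,m)$, Lemmas 11 and 12 and rule V4 give

$$V_k\lesssim\varepsilon^{r(D+1)-1}\lesssim V_r .$$

**C3.** $n<T$, and either $m_n\le T$ or $P\le r$. If $m_n\le T$, the format itself is bounded and Lemma 12 applies. Otherwise the hypothesis gives $P=\rho_n=r$, so the differential is onto at every representation. Either way, $P$ is bounded in terms of $r$ and $m$. For $k\ge K_0(r,m)$, Lemma 2 gives

$$V_k\lesssim\varepsilon^{Q-1}\lesssim V_P .$$

Enlarge $K_0$ to exceed $r$ and the bound on $P$. Lemma 1 completes the proof. ∎
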